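# Acceleration-Obstacle Certificates in Closed Loop: An Area Law, Runaway Spirals, and Reachable Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collision-avoidance constraint should allow a robot to finish its task. Geometric Acceleration Obstacles (GAO) certify an acceleration by a single half-plane, and the half-plane used for bypassing a disk is geometrically tight. This paper asks what a robot can do if that certificate is enforced indefinitely, at every range, and without slack. For planar disks, we show that the certificate is an inequality form of Kepler's second law: the tangent segment from the robot to the obstacle must sweep area at an increasing rate. In continuous time, a motion that is once strictly bypassing therefore satisfies $\int^\infty d^{-3}\,dt<\infty$, where $d$ is the center distance, and this test is sharp. With any fixed sampling period, such a motion cannot converge to a collision-free point. For one static disk of radius $R$ and a circular acceleration bound $A$, we also find the asymptotics of the continuous-time GAO tracking controller. From every strictly bypassing state, and for every goal and gain, the robot spirals outward with $d\sim(AR^2t^2)^{1/3}$ and unbounded speed. Finally, when the half-plane normal may be chosen freely, ten centrally planned constant-acceleration pieces move any number of disk robots between any two collision-free rest configurations of the empty plane.

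## I. Introduction

Reactive navigation reduces collision avoidance to a constraint on the current input. Velocity obstacles exclude the velocities that lead to contact [2], and acceleration obstacles (AO) exclude the corresponding constant accelerations [3], [4]. These constraints are designed one state at a time, although the robot must satisfy them along its whole motion.

Gao et al. [1] replace each AO by one affine constraint. When the relative velocity misses the obstacle, they select a tangent from the robot to the obstacle and require the relative acceleration to point to its outer side. They prove that this half-plane is safe, and that translating it inward or rotating it toward the obstacle admits collisions. A quadratic program (QP) then selects the certified input closest to a proportional-derivative (PD) command.

Tightness at each state does not determine which motions remain available. We therefore ask: *what are the long-term motions that satisfy the certificate at every step?* The answer rests on a monotone quantity hidden in the tangent construction. The contributions, all for planar disks, are:

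1. **Area law and sharp dispersion.** Under continuous enforcement, strict bypassing persists and the tangent segment sweeps area at an increasing rate. The distance can then grow like $t^{1/3}(\log t)^\gamma$ exactly when $\gamma>1/3$ (Theorems 1 and 2).

2. **Nonconvergence at every sampling period.** Under enforcement at any fixed period, one strictly bypassing sample rules out convergence to a collision-free relative position, whatever the controller. In particular, a team whose true relative accelerations satisfy every pairwise certificate cannot converge to the antipodal goals of the circle interchange (Theorems 3 and 4).

3. **A universal closed-loop spiral.** For one static disk and a circular actuator bound, the continuous-time tracking QP sends every strictly bypassing state to infinity. The ratio of distance to polar angle tends to $2R/3$, independently of the goal, the gains, and the acceleration bound (Theorem 5).

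4. **Reachable goals with free normals.** If the normal is free, any two rest configurations that admit collision-free straight-line departures can be joined in ten certified pieces. For one robot among static disks, this condition on the goal is necessary up to grazing rays, even if the exact AO is enforced continuously in place of a half-plane (Theorems 6 and 7).

Section II discusses earlier work, and Section III defines certified motions. Section IV proves the results that hold for every controller. Section V analyzes the tracking QP, Section VI treats free normals, and Section VII concludes. The Appendix proves two auxiliary lemmas.

## II. Related Work

### A. Geometric Collision Avoidance

Gonon et al. [3] enclose finite-horizon AOs in half-planes, and Stern and Shiller [4] parameterize grazing accelerations. Gao et al. [1] obtain tight infinite-horizon supports. Their theorems concern geometry and safety, while goal attainment is assessed experimentally.

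Trende and Ögren [5] optimize the orientation of a supporting hyperplane in a control barrier function. They prove safety and recursive feasibility, and they observe less intervention than with a prescribed orientation. Section VI uses the same freedom and shows that, for AO certificates, it changes which goals are reachable at all.

### B. Closed-Loop Behavior of Safety Filters

Safety filters can create deadlocks [6] and stable undesired equilibria [7]. The closest results concern divergence. Mestres et al. [8, Prop. 4.3] give conditions under which a linear system with a half-space safe set has unbounded trajectories regardless of the controller. Later work derives spectral tests for divergence [9] and determines regions of attraction for planar linear systems with an affine constraint [10].

Those divergence results use a fixed affine state constraint and an unstable linear mode. Here the unsafe set is bounded, and the robot could safely stop almost anywhere. Divergence is caused by the rotation of the input half-plane, occurs from every strictly bypassing state, and has a polynomial rate that we determine exactly for the tracking QP.

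### C. Area Laws

A central force conserves the rate at which the radius vector sweeps area [11]. Areas swept by tangent segments are also classical [12]. We use both ideas, together with the usual effective potential of central-force motion. We have not found their connection to collision-avoidance certificates in the literature.

## III. Problem Formulation

### A. Collision Model

Let $p,v,a\in\mathbb R^2$ be the relative position, velocity, and acceleration of a pair, with $\dot p=v$ and $\dot v=a$. The inflated obstacle is $\mathcal D=\{x:\|x\|\le R\}$, where $R>0$. The collision set is

$$\mathcal{CC}(p,v)=\{a:\ p+tv+\tfrac12t^2a\in\mathcal D\text{ for some }t>0\}.$$

For $d=\|p\|>R$, put $e=p/d$, $\ell=\sqrt{d^2-R^2}$, and $J=p\times v$. The two tangents from $p$ have length $\ell$ and outward normals

$$n_{1,2}=\frac Rd\,e\mp\frac\ell d\,e^\perp,\qquad n_j\cdot p=R,$$

where $\perp$ denotes counterclockwise rotation by $\pi/2$. GAO selects $n=n_2$ if $J>0$ and $n=n_1$ otherwise. Thus

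$$\mu:=n\cdot v=\max_j\,n_j\cdot v=\frac{R\,p\cdot v+\ell|J|}{d^2}.\tag{1}$$

The state is *strictly bypassing* when $\mu>0$. When $\mu\le0$, either $v=0$ or the ray from $p$ along $v$ meets $\mathcal D$.

### B. Certified Motions

For $\mu\ge0$, the closure of the GAO certificate is

$$n\cdot a\ge0.\tag{2}$$

For $\mu<0$, GAO uses a tangent half-plane of $\mathcal{CC}$. We need only one property of its closure, which holds for every anchor by the proof of [1, Thm. 3] and also follows from (2) when $\mu\ge0$. There is a unit vector $m$ such that

$$m\cdot(p+tv+\tfrac12t^2a)\ge R\qquad\text{for all }t\ge0.\tag{3}$$

Closed half-planes admit more motions than the open ones of [1], so our impossibility results cover both.

**Definition 1 (Certified Motion).** Consider a motion on $[0,\infty)$ with $d>R$ throughout and $v$ locally absolutely continuous.

- It is *continuously certified* if the closed certificate holds at almost every time.
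- It is *$h$-certified* if $a$ is constant on each interval $[kh,(k+1)h)$ and satisfies the closed certificate at time $kh$.

No acceleration bound is assumed before Section V.

### C. Persistence of Bypassing

**Lemma 1 (Persistence).** *Suppose that $\mu(0)>0$ and that a constant acceleration satisfies (2) at time $0$. Then, for all $t\ge0$, we have $d(t)>R$, $\mu(t)>0$, and*

$$R/\mu(t)\le R/\mu(0)+t.\tag{4}$$

*Proof.* Let $y(t)=n(0)\cdot p(t)$. Then $y(0)=R$, $\dot y\ge\mu(0)$, and $\ddot y\ge0$, so $d\ge y>R$ for $t>0$.

A unit vector whose inner product with $p(t)$ is at least $R$ lies on the shorter arc between $n_1(t)$ and $n_2(t)$. Hence $n(0)=c_1n_1(t)+c_2n_2(t)$ with $c_1,c_2\ge0$. This gives $y=(c_1+c_2)R$ and $\dot y\le(c_1+c_2)\mu(t)$, so

$$\mu(t)\ge R\,\dot y/y.\tag{5}$$

Finally, $\frac{d}{dt}(y/\dot y)=1-y\ddot y/\dot y^2\le1$. ∎

*Remark 1.* At rest, the open certificate of [1] requires $n\cdot a>0$. Inequality (5) still applies, so the state is strictly bypassing after one control step.

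## IV. Area Law and Long-Term Motion

### A. Continuous Enforcement

Let $w=(p-Rn)/\ell$ be the unit vector from the selected tangent point to the robot. In the orthonormal frame $(n,w)$, write

$$p=Rn+\ell w,\qquad v=\mu n+\nu w,\qquad a=\alpha n+\beta w,$$

and define $\omega=\mu/\ell$ and $M=\ell\mu$. Since $w\times n=1$ for $n_2$ and $w\times n=-1$ for $n_1$,

$$|J|=M-R\nu.\tag{6}$$

**Lemma 2 (Tangent-Frame Dynamics).** *Almost everywhere,*

$$\dot\ell=\nu+R\omega,\qquad\dot\mu=\alpha-\omega\nu,\qquad\dot\nu=\beta+\omega\mu,\tag{7}$$

$$\dot M=\ell\alpha+R\,\omega\mu=\ell\alpha+RM^2/\ell^3.\tag{8}$$

*Proof.* First fix one of the two tangents. Differentiating $n\cdot p=R$ gives $\dot n=-\omega w$, and hence $\dot w=\omega n$. Differentiating $\ell=w\cdot p$, $\mu=n\cdot v$, and $\nu=w\cdot v$ gives (7). The product rule gives (8).

For the selected tangent, (1) and $\nu=(\ell\,p\cdot v-R|J|)/d^2$ show that $\mu$ and $\nu$ are locally absolutely continuous across switches. Two such functions have equal derivatives almost everywhere on the set where they agree. The identities therefore hold for the selected frame. ∎

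The tangent segment turns at rate $\omega$, and its contact point moves in the direction of the segment. It thus sweeps area at rate $\ell^2\omega/2=M/2$. By (8), certificate (2) is *equivalent* to $\dot M\ge RM^2/\ell^3$.

**Theorem 1 (Area Law).** *Along a continuously certified motion with $\mu(0)>0$, the quantity $M$ is strictly increasing, and*

$$\|v(t)\|\ge\frac{M(0)}{\ell(t)},\qquad\int_0^\infty\frac{dt}{\ell(t)^3}\le\frac1{RM(0)}.\tag{9}$$

*In particular, the motion spends only finite total time in any bounded set of relative positions.*

*Proof.* While $\mu>0$, we have $\alpha\ge0$, and (8) shows that $M$ increases. Hence $\mu=M/\ell$ never reaches zero, and $\|v\|\ge\mu\ge M(0)/\ell$. Moreover, $\frac{d}{dt}(1/M)\le-R/\ell^3$. Integration gives (9). ∎

For regular sublinear growth, the integral test is the only restriction.

**Theorem 2 (Sharpness).** *Let $\ell(t)>0$ be a $C^2$ function with $\ell\to\infty$, $\dot\ell\to0$, $\ddot\ell\to0$, and $\int^\infty\ell^{-3}dt<\infty$. On some interval $[t_0,\infty)$, it is the tangent length of a strictly bypassing, continuously certified motion with $a\to0$.*

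*Proof.* Define $1/M(t)=1+R\int_t^\infty\ell^{-3}ds$, so that $M\to1$ and $\dot M=RM^2/\ell^3$. Let a unit vector $w$ rotate counterclockwise at rate $\omega=M/\ell^2$. Set $n=w^\perp$ and $p=Rn+\ell w$.

Then $n=n_2(p)$, $\mu=M/\ell>0$, and $\nu=\dot\ell-R\omega\to0$. Hence $J=M-R\nu\to1$, so GAO selects this normal at all late times. Equation (8) gives $\alpha=0$, and (7) gives $\beta=\ddot\ell-R\dot\omega-\omega\mu\to0$. ∎

Thus a strictly bypassing, continuously certified motion with $d\sim t^{1/3}(\log t)^\gamma$ exists if and only if $\gamma>1/3$.

### B. Sampled Enforcement

Between samples, the tangent rotates while the input is held, so Theorem 1 does not apply directly. Near a rest point, we recover enough monotonicity by evaluating the tangent length half a step ahead. A subscript $k$ denotes evaluation at time $kh$. Put $x_k=p_k+\frac h2v_k$. Since $p_{k+1}-p_k=\frac h2(v_k+v_{k+1})$,

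$$x_k=p_{k+1}-\tfrac h2v_{k+1},\qquad x_{k+1}-x_k=hv_{k+1},\qquad\|x_k\|^2-\|x_{k-1}\|^2=2h\,p_k\cdot v_k.\tag{10}$$

**Theorem 3 (Nonconvergence).** *Let $h>0$. If an $h$-certified motion is strictly bypassing at some sample, then $p(t)$ does not converge to any point outside $\mathcal D$.*

*Proof.* Suppose that $p(t)\to g\notin\mathcal D$. Since $p$ is quadratic on intervals of fixed length, $v_k\to0$. By Lemma 1, $\mu_k>0$ for all large $k$. We consider only large $k$, and all constants below are independent of $k$. Put

$$\varepsilon_k=\|v_k\|+\|v_{k+1}\|,\qquad L_k=\sqrt{\|x_k\|^2-R^2}.$$

We show that $\log(\mu_kL_k)$ is bounded below, which contradicts $\mu_k\to0$.

*One step.* In the frame $(n,w)$ at sample $k$, write

$$v_{k+1}=\tilde\mu n+\tilde\nu w,\qquad p_{k+1}-p_k=\Delta_nn+\Delta_ww.$$

By (2), $r:=\mu_k/\tilde\mu\in(0,1]$. Also, $\Delta_n=h\tilde\mu(1+r)/2$. The tangent normal with the same index at $p_{k+1}$ is $n^+=n\cos\psi-w\sin\psi$, where $\psi=O(\varepsilon_k)$. The condition $n^+\cdot p_{k+1}=R$ reads

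$$\Delta_n\cos\psi=\bigl(\ell_k+\Delta_w+R\tan\tfrac\psi2\bigr)\sin\psi.$$

Hence $\sin\psi=(\Delta_n/\ell_k)(1+O(\varepsilon_k))$. Whichever tangent is selected next, (1) gives

$$\mu_{k+1}\ge n^+\cdot v_{k+1}=\tilde\mu\Bigl[1-\frac{h\tilde\nu(1+r)}{2\ell_k}+O(\varepsilon_k^2)\Bigr].$$

Take logarithms, and use $-\log r\ge1-r$ and $h|\tilde\nu|\le2\ell_k$. This yields

$$\log\frac{\mu_{k+1}}{\mu_k}\ge-\frac{h\tilde\nu}{\ell_k}-O(\varepsilon_k^2).$$

The gradient of $\log\ell$ is $p/\ell^2$. Therefore (10) gives

$$\log\frac{L_{k+1}}{L_k}=\frac{h\,p_k\cdot v_{k+1}}{\ell_k^2}+O(\varepsilon_k^2)=\frac{h\tilde\nu}{\ell_k}+\frac{hR\tilde\mu}{\ell_k^2}+O(\varepsilon_k^2).$$

Adding the two estimates, we find constants $c_0,C_0>0$ with

$$\log\frac{\mu_{k+1}L_{k+1}}{\mu_kL_k}\ge c_0\mu_k-C_0\varepsilon_k^2.\tag{11}$$

*Summation.* Let $q_k=p_k\cdot v_k$. By (1), $\ell_k|J_k|=d_k^2\mu_k-Rq_k\ge0$, so $|q_k|\le2d_k^2\mu_k/R-q_k$. Since $d_k\|v_k\|\le|q_k|+|J_k|$, there are constants $C_1,C_2$ such that

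$$\|v_k\|\le C_1(\mu_k+|q_k|)\le C_2\mu_k-C_1q_k.$$

The partial sums of $q_k$ are bounded by (10). Consequently,

$$\sum_{k=k_0}^{K}\varepsilon_k^2\le\Bigl(\sup_{k\ge k_0}\varepsilon_k\Bigr)\Bigl(2C_2\sum_{k=k_0}^{K}\mu_k+O(1)\Bigr).$$

Choose $k_0$ so that $2C_0C_2\sup_{k\ge k_0}\varepsilon_k\le c_0$. Summing (11) now bounds $\log(\mu_kL_k)$ from below. ∎

A convergent motion must therefore aim at the obstacle whenever it is moving at a sample. This confines its limit.

**Theorem 4 (Admissible Limits).** *If an $h$-certified motion converges to $g\notin\mathcal D$, then $g\in\operatorname{conv}(\{p_0\}\cup\mathcal D)$.*

*Proof.* By Theorem 3, each $v_k$ is zero or points from $p_k$ to $\mathcal D$. Let $\mathcal C_k=\operatorname{conv}(\{p_k\}\cup\mathcal D)$. These sets are closed, so it suffices to prove $p_{k+1}\in\mathcal C_k$.

Take $m$ from (3) at sample $k$, and let $y(t)$ be the left side of (3). It is a polynomial of degree at most two that is bounded below on $t\ge0$, and hence it is convex. Since $y(h)\ge R$ and $v_{k+1}$ is zero or points to $\mathcal D$, we have $\dot y(h)\le0$. Thus $y$ is nonincreasing on $[0,h]$, and $m\cdot x_k=y(h)-\frac h2\dot y(h)\ge R$.

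If $y(0)>R$, the half-open segment $[p_k,x_k)$ misses $\mathcal D$. Hence $x_k$ equals $p_k$ or lies between $p_k$ and a point of $\mathcal D$. By (10), $p_{k+1}$ equals $x_k$ or lies between $x_k$ and a point of $\mathcal D$. Therefore $p_{k+1}\in\mathcal C_k$.

If $y(0)=R$, the step runs along the tangent line at $Rm$ without reaching $Rm$. Each of $v_k,v_{k+1}$ is zero or points to $Rm$, so $p_{k+1}\in[p_k,Rm]\subset\mathcal C_k$. ∎

In the circle interchange, each pair must pass from relative position $p_0$ to $-p_0$. The only point of $\mathcal C_0$ with norm $\|p_0\|$ is $p_0$. Hence no pair with an $h$-certified relative motion can converge to its antipodal goals.

*Remark 2 (Scope).* Gao et al. report successful interchanges, and our theorems do not dispute those observations. An implementation may drop neighbors, use slack, estimate accelerations, or stop within a tolerance. The theorems show that successful termination depends on some departure from indefinite exact certification. Theorem 3 also applies to any tail of a motion, so a finite sensing range does not remove the restriction for an obstacle that stays in range.

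## V. Closed-Loop Tracking

### A. Nominal Command and Quadratic Program

Consider one static disk, a goal $g\in\mathbb R^2$, and the actuator bound $\|a\|\le A$. We use this circular bound itself, in place of the polygon that approximates it in [1]. For $k_p,c>0$, the radially saturated PD command is

$$\bar u=-\kappa z,\qquad z=p-g+cv,\qquad\kappa=\min\{k_p,A/\|z\|\}.$$

The choice in [1] is $c=2/\sqrt{k_p}$. Projection onto the half-plane (2) does not increase the norm, so it solves the tracking QP. With subscripts denoting components in the frame $(n,w)$, the solution is

$$\alpha=\kappa\max\{0,-z_n\},\qquad\beta=-\kappa z_w,\tag{12}$$

$$z_n=R-g_n+c\mu,\qquad z_w=\ell-g_w+c\nu.$$

Let $u_1,u_2$ be the values of this feedback for the two tangents. It can be discontinuous at $J=0$, so we allow sliding there.

**Definition 2 (Closed-Loop Motion).** A *closed-loop motion* is a continuously certified motion with $\mu(0)>0$ such that, almost everywhere, (12) holds when $J\ne0$ and $a\in[u_1,u_2]$ when $J=0$.

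Lemma 3 in the Appendix shows that such motions exist from every strictly bypassing state. They include all limits of the sampled controller as $h\to0$.

### B. Asymptotic Motion

Far from the obstacle, the certificate removes the damping across the tangent and retains a pull toward the tangent point. This pull has lever arm $R$ about the center, so it increases the angular momentum. The next theorem shows that this mechanism prevails from every strictly bypassing state.

**Theorem 5 (Universal Spiral).** *Let $A,k_p,c>0$ and $g\in\mathbb R^2$. Along every closed-loop motion, with continuous polar angle $\varphi$, as $t\to\infty$,*

$$d\sim(AR^2t^2)^{1/3},\qquad\|v\|\sim(A^2Rt)^{1/3},\qquad|\varphi|\sim\frac32\Bigl(\frac{At^2}{R}\Bigr)^{1/3}.$$

*In particular, $d/|\varphi|\to2R/3$, as for an Archimedean spiral of pitch $4\pi R/3$.*

*Proof.* **Step 1: The input is inward on average.** As $d/(1+\|v\|)\to\infty$, we have $\|z-p\|=o(d)$, and hence $\bar u+Ae\to0$. For both tangents, $n\cdot e\to0$ and $w-e\to0$. Therefore $a+Ae\to0$ and $\beta\to-A$, uniformly in this limit.

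We claim that $B=\{t:d\le\Lambda(1+\|v\|)\}$ has density zero for each $\Lambda>0$. Fix $S>8\Lambda$. By Theorem 1, the times in $B$ with $\|v\|\le1+AS$ have finite measure. If $t_0\in B$ and $V=\|v(t_0)\|>1+AS$, then for $0\le s\le S$,

$$d(t_0+s)\ge Vs-\tfrac12As^2-2\Lambda V\ge V(s/2-2\Lambda),\qquad1+\|v(t_0+s)\|\le2V.$$

Thus $t_0+s\notin B$ for $8\Lambda<s\le S$. The high-speed times in $B$ occupy measure at most $8\Lambda$ in any interval of length $S$. Letting $S\to\infty$ proves the claim. Since $\|a\|\le A$, it follows that

$$\int_0^t\|a+Ae\|\,ds=o(t),\qquad\int_0^t\beta\,ds=-At+o(t).\tag{13}$$

**Step 2: $M$ grows linearly.** The derivative of $\sqrt{\|v\|^2+2Ad}$ is at most $\|a+Ae\|$. Hence $\|v\|=o(t)$. Integrating (7) and (8) gives

$$\int_0^t\omega\mu\,ds=At+o(t),\qquad M(t)=\int_0^t\ell\alpha\,ds+ARt+o(t).\tag{14}$$

Because $\alpha\ge0$, we obtain $M\ge(AR-o(1))t$ and $\ell\ge M/\|v\|\to\infty$. By (6), $J\ne0$ at all late times. From now on, (12) holds, and integrals start at a fixed late time.

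If $\alpha>0$, then $z_n<0$, so $c\mu<\|g\|$. Since $\ell=M/\mu$, there is a constant $c_1>0$ such that

$$\alpha(t)>0\ \Longrightarrow\ \ell(t)\ge c_1t.\tag{15}$$

At these times, $\|z\|\ge\ell/2$, and hence $\alpha\le2A\|g\|/\ell$. Consequently, $M=O(t)$ and $\alpha\mu\le2A\|g\|\,\omega$.

**Step 3: The total rotation is bounded above.** The inequality $x^{2/3}\le(1+2x)/3$ gives

$$\omega=M^{-1/3}(\omega\mu)^{2/3}\le(1+o(1))\Bigl(\frac A{Rt}\Bigr)^{1/3}\,\frac{1+2\omega\mu/A}{3}.$$

By (14), the last factor has integral $t+o(t)$. Integration by parts yields

$$\int^t\omega\,ds\le\bigl(\tfrac32+o(1)\bigr)(At^2/R)^{1/3}.\tag{16}$$

**Step 4: The energy is bounded above.** For $E=\frac12\|v\|^2+A\ell$, equation (7) gives

$$\dot E=\alpha\mu+(A+\beta)\nu+AR\omega.\tag{17}$$

Let $f(\xi)=1-(1+\xi^2)^{-1/2}$. Lemma 4 in the Appendix states that

$$(A+\beta)\nu\le Af(c\omega)\nu+C\Bigl(\frac1\ell+\frac\omega\ell+\frac{|\nu|}{\ell^2}\Bigr).\tag{18}$$

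Both $\omega/\ell$ and $|\nu|/\ell^2=\omega|\nu|/M$ are $o(\omega)$. Hölder's inequality, applied to the tails of the integral in (9), gives $\int^t\ell^{-1}ds=o(t^{2/3})$. By (16), the error term in (18) therefore has integral $o(t^{2/3})$.

For the main term, define

$$\Phi(\ell,M)=\int_0^\ell f(cM/x^2)\,dx.$$

Since $0\le f(\xi)\le\min\{1,\xi^2/2\}$, we have $0\le\Phi\le C'\sqrt M$. The function $\Phi$ is nondecreasing in $M$, and $\dot M\ge0$. Thus

$$\dot\Phi\ge f(c\omega)\dot\ell\ge f(c\omega)\nu,$$

so $\int^tf(c\omega)\nu\,ds\le O(\sqrt t)$. With $\ell_*=(AR^2t^2)^{1/3}$, equations (16)–(18) give

$$E(t)\le\int^t\alpha\mu\,ds+\bigl(\tfrac32+o(1)\bigr)A\ell_*.\tag{19}$$

**Step 5: The bounds meet.** Since $\alpha\mu=O(\omega)$, (19) first gives $\ell=O(t^{2/3})$. By (15), $\alpha=0$ at all late times. Equations (14) and (19) improve to $M\sim ARt$ and $E\le(\frac32+o(1))A\ell_*$. For $x=\ell/\ell_*$, this says

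$$x+\frac{1+o(1)}{2x^2}+\frac{\nu^2}{2A\ell_*}\le\frac32+o(1).$$

On $(0,\infty)$, the function $x+1/(2x^2)$ tends to infinity at both ends and attains its minimum $3/2$ only at $x=1$. Hence $\ell\sim\ell_*$ and $\nu=o(t^{1/3})$. It follows that $d\sim\ell_*$ and $\|v\|\sim M/\ell\sim(A^2Rt)^{1/3}$.

Finally, $J$ has constant sign at late times, and $|\dot\varphi|=|J|/d^2\sim(A/(Rt))^{1/3}$ by (6). Integration completes the proof. ∎

## VI. Control Synthesis with Free Normals

We now determine how much of the obstruction remains when the normal is no longer prescribed.

### A. Affine Certificates and Rest-to-Rest Motion

For any unit vector $m$ with $m\cdot p>R$, define

$$\mathcal H(m)=\Bigl\{a:\ m\cdot a>\frac{\min\{0,m\cdot v\}^2}{2(m\cdot p-R)}\Bigr\}.\tag{20}$$

Minimizing $m\cdot(p+tv+\frac12t^2a)$ over $t\ge0$ shows that $\mathcal H(m)$ is disjoint from $\mathcal{CC}$. For $m\cdot v<0$, this is the tangent formula of [1, Thm. 3], now also allowed in bypassing states. It expresses the braking-distance condition used in [5].

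Consider finitely many disk robots and static disks. A *pair* consists of two robots, or of one robot and one static disk.

**Definition 3 (Exposed Configuration).** A configuration is *exposed* if there are constant robot velocities $\eta_i$ under which every pair has nonzero relative velocity and avoids contact for all $t\ge0$.

For one robot, this means that some ray from its position misses all inflated disks. Without static disks, every collision-free configuration $(s_i)$ is exposed: take the standard dilation $\eta_i=s_i$.

**Theorem 6 (Ten-Piece Transfer).** *Let $A,h>0$. Any two exposed configurations can be joined, from rest to rest, by ten synchronous constant-acceleration pieces. Their durations are multiples of $h$, and every robot's acceleration has norm at most $A$. On each piece, each pair satisfies (20) at all times with a fixed normal.*

*Proof.* Call a relative piece *clear* if some unit vector $m$ satisfies $m\cdot a>0$ and $m\cdot p(t)>R$ on its whole parabola, $t\in\mathbb R$. A clear piece satisfies (20) throughout. It remains clear under time reversal and time scaling.

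A piece whose parabola degenerates to a ray missing $\mathcal D$ is clear. To see this, separate the ray strictly from $\mathcal D$ and tilt the normal slightly toward the ray's direction.

*Departure.* Use unit durations and a large parameter $L$. Starting from rest at $s_i$, give robot $i$ the accelerations

$$2L\eta_i,\qquad2L\eta_i^\perp,\qquad-2L(\eta_i+\eta_i^\perp).$$

It ends at rest at $s_i+L(4\eta_i+2\eta_i^\perp)$. By linearity, each pair follows the same formulas with relative data $s$ and $\eta\ne0$.

The first parabola is the ray $s+Lt^2\eta$, which misses $\mathcal D$ by assumption. The second is $s+L[(1+2t)\eta+t^2\eta^\perp]$. For the unit vector $m$ along $\eta+2\eta^\perp$, we have $m\cdot a>0$ and

$$m\cdot p(t)=m\cdot s+\frac{L\|\eta\|}{\sqrt5}(1+2t+2t^2)\ge m\cdot s+\frac{L\|\eta\|}{2\sqrt5}.$$

The third is a ray on a line at distance at least $\sqrt2L\|\eta\|-\|s\|$ from the origin. All three pieces are clear for large $L$.

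*Arrival.* Apply the same construction to the goal configuration, with velocities $\eta_i'$, and reverse time.

*Connection.* Choose vectors $b_i$ for the robots, and assign zero to the static disks. For a generic choice, the relative vector $b$ of every pair satisfies

$$b\times(4\eta+2\eta^\perp)\ne0,\qquad b\times(4\eta'+2\eta'^\perp)\ne0.$$

Move each robot in a straight line from the end of its departure to $Lb_i$, and then to the start of its arrival. Each move uses one accelerating piece and one braking piece.

The relative endpoints $P,Q$ of either move have $|P\times Q|$ of order $L^2$ and $\|P-Q\|=O(L)$. Their line therefore misses $\mathcal D$ for large $L$, so these four pieces are clear.

Finally, stretch every duration to the same sufficiently large multiple of $h$. ∎

In particular, the circle interchange is possible for any number of robots with one infinite-horizon half-plane per pair.

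### B. Necessity of an Unobstructed Ray

For one robot, replacing half-planes by the exact collision sets does not make an enclosed goal reachable.

**Theorem 7 (Enclosed Goals).** *Suppose that $g$ lies outside finitely many inflated static disks and that every ray from $g$ meets the interior of one of them. Then no nonconstant motion with locally absolutely continuous velocity, whose acceleration avoids all collision sets at almost every time, converges to $g$.*

*Proof.* By compactness, there are $\delta,L>0$ with the following property. For every unit vector $\eta$, some ball of radius $2\delta$ centered at $g+s\eta$, with $0<s\le L$, lies in a disk.

Let $\|p-g\|<\delta$ and $a\ne0$, and take $\eta=a/\|a\|$. At time $\sqrt{2s/\|a\|}$, the predicted position is within $\delta+\|v\|\sqrt{2L/\|a\|}$ of $g+s\eta$. Avoidance therefore forces

$$\|a\|\le C\|v\|^2,\qquad C=2L/\delta^2.$$

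Suppose that the motion converges to $g$, and consider the maximal terminal interval on which $\|p-g\|<\delta$. If $v$ vanishes somewhere in it, Gronwall's inequality gives $v\equiv0$ on the interval. By maximality, the whole motion is constant.

Otherwise, both the curvature and the absolute arc-length derivative of $\log\|v\|$ are at most $C$. Finite length would then give a positive lower bound on speed over an infinite time, which is impossible. Infinite length prevents convergence, because every arc of length $1/C$ has endpoints at least $(\sin1)/C$ apart. ∎

## VII. Conclusion

For planar disks, the GAO bypassing certificate is equivalent to a growth law for the area swept by a tangent segment. Once a motion is strictly bypassing, continuous enforcement forces it to disperse, and enforcement at any fixed period prevents convergence to a collision-free point. For one static disk and a circular actuator bound, the continuous-time tracking QP produces a spiral whose leading behavior is independent of the goal and the gains. Freeing the normal restores rest-to-rest motion between all exposed configurations while keeping affine, infinite-horizon certificates.

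Three questions remain open: (1) the asymptotics of the tracking QP at a fixed sampling period or with polygonal actuator limits; (2) the behavior for general convex obstacles, whose two tangents can have different lengths; and (3) a decentralized feedback rule for the normal that achieves the transfers of Theorem 6.

## Appendix: Supplementary Closed-Loop Properties

### A. Limits of Sampled Motions

**Lemma 3.** *From any strictly bypassing state, the sampled feedback (12) generates a motion for all time. Every sequence $h\to0$ has a subsequence along which $(p,v)$ converges locally uniformly, and every such limit is a closed-loop motion.*

*Proof.* Lemma 1 gives global existence, and $\|a\|\le A$ gives compactness. Let $[0,T)$ be the maximal interval on which a limit has $d>R$. On this interval, (4) passes to the limit. Thus $\mu>0$, and $R/\mu-t$ is nonincreasing, which means that $\dot\mu\ge-\mu^2/R$ almost everywhere.

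The functions $u_1,u_2$ are continuous in the state. Passing to the limit in velocity increments gives $a\in[u_1,u_2]$ almost everywhere, and gives (12) where $J\ne0$.

Where $J=0$, equation (6) gives $\omega\nu=\mu^2/R$. Hence $\alpha=\dot\mu+\mu^2/R\ge0$ almost everywhere on this set, by (7). The limit is therefore certified on $[0,T)$.

By (8), $M$ increases, so $\ell\ge M(0)/(\|v(0)\|+At)$. It follows that $T=\infty$. ∎

### B. Saturation Estimate

**Lemma 4.** *For the feedback (12), inequality (18) holds whenever $\mu>0$ and $\ell\ge2\|g\|+2A/k_p$. The constant depends only on $A,R,c$, and $\|g\|$.*

*Proof.* Write $\beta=-\tau(z_n,z_w)$, where

$$\tau(x,y)=y\min\bigl\{k_p,\ A/\sqrt{x^2+y^2}\bigr\}.$$

This function is nondecreasing in $y$. For $y>0$, we have $A-\tau(x,y)\ge Af(x/y)$, with equality when $y\ge A/k_p$. For $y\le0$, we have $A-\tau(x,y)\ge A$.

Put $K=\max\{\|g\|/c,\ (R+\|g\|)/c^2\}$ and $b=R-g_n+c\omega g_w$. Then

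$$z_n-c\omega z_w=b-c^2\omega\nu,\qquad|b|\le c^2K(1+\omega).\tag{21}$$

*Case 1: $\nu\ge K(1+1/\omega)$.* Here $z_w\ge\ell\ge A/k_p$, and (21) gives $z_n\le c\omega z_w$. Also,

$$-z_n\le\|g\|\le c^2K\le c\omega(c\nu-\|g\|)\le c\omega z_w.$$

Therefore $A+\beta=Af(z_n/z_w)\le Af(c\omega)$. Multiplication by $\nu>0$ proves (18).

*Case 2: $\nu\le-K(1+1/\omega)$.* Now (21) gives $z_n\ge c\omega z_w$. For either sign of $z_w$, we obtain $A+\beta\ge Af(c\omega)$. Multiplication by $\nu<0$ proves (18).

*Case 3: $|\nu|<K(1+1/\omega)$.* Monotonicity of $\tau$ gives

$$(A+\beta)\nu\le\bigl(A-\tau(z_n,\ell-g_w)\bigr)\nu=Af(\xi)\nu,\qquad\xi=\frac{z_n}{\ell-g_w}.$$

Moreover, $\xi-c\omega=b/(\ell-g_w)=O((1+\omega)/\ell)$, and $|f'(x)|\le\min\{1,|x|\}$.

If $\omega\ge1$, then $|\nu|\le2K$, so $|f(\xi)-f(c\omega)|\,|\nu|=O(\omega/\ell)$. If $\omega<1$, then $|f(\xi)-f(c\omega)|=O(\omega/\ell+1/\ell^2)$ and $\omega|\nu|\le2K$. The error is then $O(1/\ell+|\nu|/\ell^2)$. Both bounds give (18). ∎
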